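\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\setA}{\mathscr{A}}
\newcommand{\setB}{\mathscr{B}}
\newcommand{\setL}{\mathscr{L}}
\newcommand{\setM}{\mathscr{M}}
\newcommand{\setP}{\mathscr{P}}
\newcommand{\setQ}{\mathscr{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\begin{document}
\title{On convergence of matrix products with alternating factors\\ under incomplete observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kozyakin proved that if, for every sequence $\{A_i\in\setA\}$, the products $A_nB_n\cdots A_1B_1$ can be driven to zero by choosing $\{B_i\in\setB\}$, then this can be done at a uniform exponential rate. We strengthen this theorem in two ways. First, it suffices to stabilize the recurrent sequences. Second, the theorem remains true when the choice of $\{B_i\}$ is based on an arbitrary incomplete observation of the matrices $A_i$, provided that the matrices are nonnegative or lie outside a set of Lebesgue measure zero. Without such a proviso the extension is false, even for nonsingular products. In particular, Kozyakin's question on path-independent stabilizability has an affirmative answer for nonnegative and for almost all matrices, and a negative answer in general. His question on uniform boundedness is also answered in the negative.
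\end{abstract}

\section{Introduction}

Let $\setM(p,q)$ stand for the real $(p\times q)$-matrices, and fix nonempty finite sets $\setA\subset\setM(N,M)$ and $\setB\subset\setM(M,N)$. The subject of this paper is the products
\begin{equation}\label{E:prod}
A_nB_n\cdots A_1B_1,\qquad A_i\in\setA,\ B_i\in\setB,
\end{equation}
in which the factors $A_i$ are arbitrary, while the factors $B_i$ are selected with the aim of driving the product to zero.

Such products are the transition matrices of the switching system
\[
x(n)=A_nu(n),\qquad u(n)=B_nx(n-1),\qquad y_n=\pi(A_n).
\]
Here $A_n$ is a perturbed plant and $B_n$ is a controller. The map $\pi$ is a sensor, which may fail to distinguish some of the perturbations. The sequence $\{B_n\}$ has to be selected from the readings $\{y_n\}$ alone. We ask whether the possibility of making the products converge to zero implies the possibility of making them converge at a uniform exponential rate, with the same sensor.

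Without a controller, this implication is classical \cite{Koz90,DL,BW,Gur}. Kozyakin \cite[Theorem~2]{Koz18} proved it for a perfect sensor, the \emph{path-dependent} case. For a sensor which reports nothing, the \emph{path-independent} case, he proved it under the extra assumption that the stabilizing sequence $\{B_n\}$ is periodic, and asked whether this assumption can be removed. He also asked whether his theorem has an analogue for bounded products. The two theorems were restated in terms of minimax joint spectral radii in \cite{Koz19}, and partial results on boundedness were obtained in \cite{Koz20,Koz26}. We know of no earlier answer to either question. Stabilization against arbitrary switching has also been studied for controllers which measure the state and apply a continuous input, see \cite{HSL,ADG}; in our setting the state is not available when $B_n$ is selected.

The proof in \cite{Koz18} restarts the controller as soon as the norm of the product falls below one. With an imperfect sensor the controller does not know when this happens, and there need not be any moment at which it has happened for all the perturbations at once. Sections~\ref{S:obs} and~\ref{S:pos} overcome this difficulty for nonnegative and for almost all matrices. The argument also weakens the hypothesis of Kozyakin's theorem for a perfect sensor and arbitrary matrices. Section~\ref{S:ind} shows that in general the difficulty cannot be overcome. Section~\ref{S:rem} treats periodic perturbations and boundedness.

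\section{Observation-Dependent Stabilizability}\label{S:obs}

We use the max-norm on $\R^N$ and the matrix norm induced by it. The norm of a compact set of vectors or matrices is the largest norm of its elements, and products of sets are formed elementwise. Put $\varkappa=\max_{A\in\setA,B\in\setB}\{1,\|AB\|\}$.

Let $\pi$ map $\setA$ onto a finite alphabet $Y$. Denote by $\Omega$ the space of sequences $y=(y_1,y_2,\dots)$ in $Y$ with the product topology, and by $\sigma$ the left shift on $\Omega$. A sequence $\{A_n\in\setA\}$ is \emph{compatible} with $y$ if $\pi(A_n)=y_n$ for all $n$. A sequence $y$ is \emph{recurrent} if each of its initial segments occurs in it infinitely often. An \emph{ergodic measure} will mean the completion of an ergodic $\sigma$-invariant Borel probability measure on $\Omega$.

\begin{definition}
A sequence $y\in\Omega$ is \emph{stabilizable} if there is a sequence $\{B_n\in\setB\}$ such that $\|A_nB_n\cdots A_1B_1\|\to0$ for every sequence $\{A_n\}$ compatible with $y$. The set of stabilizable sequences is denoted by $\Sigma$.
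\end{definition}

No uniformity in $\{A_n\}$ is required, and, as in \cite{Koz18}, the matrices $B_n$ may depend on the whole sequence $y$. The equality $\Sigma=\Omega$ is path-dependent stabilizability if $\pi$ is injective, and path-independent stabilizability if $\pi$ is constant. The model for our results, which will also be used in the proofs, is the following statement \cite{BW,Gur}.

\begin{theoremA}
Let $\setL$ be a compact set of square matrices such that $L_n\cdots L_1\to0$ for every sequence $\{L_n\in\setL\}$. Then $\|\setL^n\|\le C\lambda^n$ for some $C>0$, $\lambda\in(0,1)$ and all $n$.
\end{theoremA}

Call a letter of $Y$ \emph{ambiguous} if it has more than one preimage under $\pi$. We shall work under either of two conditions, spanning or positivity.
\begin{itemize}
\item[(S)] There is $k\ge1$ with the following property. If a word $y_1\dots y_\ell$ has ambiguous letters in exactly $k$ positions, then for any $B_1,\dots,B_\ell\in\setB$ and $x\ne0$ the vectors $A_\ell B_\ell\cdots A_1B_1x$, where $\pi(A_i)=y_i$, span $\R^N$.
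\item[(P)] All the matrices $AB$, where $A\in\setA$ and $B\in\setB$, have nonnegative entries.
\end{itemize}
If $\pi$ is injective, then (S) holds vacuously for all $\setA$ and $\setB$. Condition (P) allows zero rows and columns and involves no irreducibility.

\begin{theorem}\label{T:main}
Suppose that {\rm(S)} or {\rm(P)} holds. Then the following are equivalent.
\begin{itemize}
\item[\rm(i)] Every recurrent sequence $y\in\Omega$ is stabilizable.
\item[\rm(ii)] The set $\Sigma$ has positive outer measure with respect to every ergodic measure.
\item[\rm(iii)] There are $C>0$ and $\lambda\in(0,1)$ such that every $y\in\Omega$ admits a sequence $\{B_n\in\setB\}$ with
\begin{equation}\label{E:exp}
\|A_nB_n\cdots A_1B_1\|\le C\lambda^n,\qquad n=1,2,\dots,
\end{equation}
for all sequences $\{A_n\}$ compatible with $y$.
\end{itemize}
Moreover, whenever {\rm(iii)} holds, it holds with $\{B_n\}$ obtained by applying a fixed map $Y^p\to\setB^p$, for some $p$, to consecutive blocks of $y$ of length $p$.
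\end{theorem}

For injective $\pi$, the implication (i)$\Rightarrow$(iii) is Theorem~2 of \cite{Koz18} with a weaker hypothesis.

The proof needs some preparation. Given $y$ and $\{B_n\}$, put
\[
\setP_{m,n}=\{A_nB_n\cdots A_{m+1}B_{m+1}:\ \pi(A_i)=y_i\},\qquad 0\le m<n,
\]
and define
\[
\Phi_n(y)=\min_{B_1,\dots,B_n\in\setB}\|\setP_{0,n}\|.
\]
The function $\Phi_n$ depends only on $y_1,\dots,y_n$, and
\begin{equation}\label{E:sub}
\Phi_{m+n}(y)\le\Phi_m(y)\,\Phi_n(\sigma^my).
\end{equation}
We shall apply to $\log\Phi_n$ the following combination of Kingman's theorem with the semi-uniform ergodic theorem of Schreiber, Sturman and Stark, in the form given by Morris \cite[Theorems A.2, A.3 and Proposition A.5]{Mor}.

\begin{theoremB}
Let $f_n\colon\Omega\to[-\infty,\infty)$ be continuous functions with $f_{m+n}\le f_m+f_n\circ\sigma^m$. Then there is an ergodic measure $\nu$ such that $\lim_n f_n(y)/n=\inf_n\max_\Omega f_n/n$ for $\nu$-almost every $y$.
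\end{theoremB}

We also note a consequence of Birkhoff's theorem. Let $\nu$ be ergodic, $\nu(G)>0$ and $q\ge1$. Put $t_0=0$, and let $t_p$ be the $(pq)$th positive integer $t$ with $\sigma^ty\in G$. For almost every $y$ these times are defined, and
\begin{equation}\label{E:times}
\sigma^{t_p}y\in G,\quad t_{p+1}-t_p\ge q\quad(p\ge1),\qquad \lim_{p\to\infty}t_p/p=q/\nu(G).
\end{equation}

The main step is the next lemma. It is in the spirit of Kesten's theorem \cite{Kes} that sums of a stationary sequence cannot diverge slower than linearly.

\begin{lemma}\label{L:key}
Suppose that {\rm(S)} or {\rm(P)} holds, and that $\Sigma$ has positive outer measure with respect to an ergodic measure $\nu$. Then $\liminf_n\frac1n\log\Phi_n(y)<0$ on a set of positive outer measure.
\end{lemma}

The case (P) is postponed to Section~\ref{S:pos}. In the case (S) we use a variant of the familiar quasi-multiplicativity estimate for irreducible sets of matrices, cf.~\cite{Feng}.

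\begin{proof}[Proof of Lemma~\ref{L:key} under condition {\rm(S)}]
We first find a cylinder $Z\subseteq\Omega$ such that the sequences $y\in Z$ satisfying
\begin{equation}\label{E:along}
\Phi_m(y)\to0\quad\text{as }m\to\infty\text{ along }\{m:\sigma^my\in Z\}
\end{equation}
form a set of positive outer measure.

If almost every $y$ has no ambiguous letters, take $Z=\Omega$: such a sequence $y$ has only one compatible sequence, so \eqref{E:along} holds when $y\in\Sigma$. Otherwise, by ergodicity, almost every $y$ has infinitely many ambiguous positions, and hence begins with a word having exactly $k$ of them. There are countably many such words. Choose one, of length $\ell$ say, whose cylinder $Z$ meets $\Sigma$ in a set of positive outer measure.

Let $y\in Z\cap\Sigma$ be stabilized by $\{B_n\}$. We may assume that $\|\setP_{0,n}\|>0$ for all $n$, since otherwise \eqref{E:along} is clear. If $\sigma^my\in Z$, then $\setP_{m,m+\ell}$ is one of finitely many sets, and by (S) we have $\|X\setP_{m,m+\ell}X'\|>0$ for all nonzero $X,X'\in\setM(N,N)$. By compactness of the unit sphere there is $c>0$, independent of such $m$, for which
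\[
\|X\setP_{m,m+\ell}X'\|\ge c\|X\|\,\|X'\|.
\]
For each $n$ choose a compatible sequence $\{A_i^{(n)}\}$ whose $n$th product has norm $\|\setP_{0,n}\|$. If $m\ge1$, $\sigma^my\in Z$ and $m+\ell<n$, split this product as $XPX'$ with $X'\in\setP_{0,m}$, $P\in\setP_{m,m+\ell}$ and $X\in\setP_{m+\ell,n}$. Since $X\setP_{m,m+\ell}\setP_{0,m}\subseteq\setP_{0,n}$, we obtain
\[
c\|X\|\,\|\setP_{0,m}\|\le\|\setP_{0,n}\|\le\varkappa^\ell\|X\|\,\|X'\|.
\]
As $X\ne0$, it follows that $\|\setP_{0,m}\|\le c^{-1}\varkappa^\ell\|X'\|$. Let $\{\bar A_i\}$ be a limit point of the sequences $\{A_i^{(n)}\}$ as $n\to\infty$. It is compatible with $y$, and
\[
\Phi_m(y)\le\|\setP_{0,m}\|\le c^{-1}\varkappa^\ell\|\bar A_mB_m\cdots\bar A_1B_1\|\quad\text{whenever }\sigma^my\in Z.
\]
The right-hand side tends to zero, which gives \eqref{E:along}.

Consequently, for some $q$ the Borel set
\[
G=\{y\in Z:\ \Phi_m(y)\le\tfrac12\text{ for all }m\ge q\text{ with }\sigma^my\in Z\}
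\]
has positive measure. By \eqref{E:sub} and \eqref{E:times}, almost every $y$ satisfies $\Phi_{t_p}(y)\le\varkappa^{t_1}2^{1-p}$ for all $p\ge1$. Since $t_p/p$ has a finite limit, the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
For any $\setA$, $\setB$ and $\pi$, statement (iii) is equivalent to
\begin{equation}\label{E:finite}
\max_\Omega\Phi_p<1\quad\text{for some }p.
\end{equation}
Indeed, (iii) clearly implies \eqref{E:finite}. Conversely, let $\max\Phi_p\le\mu$ with $\mu\in(0,1)$. On each block of $y$ of length $p$ use matrices $B_i$ attaining the minimum in the definition of $\Phi_p$. Then $\|\setP_{0,n}\|\le\varkappa^p\mu^{\lfloor n/p\rfloor}$, which proves (iii) together with the last assertion of the theorem.

The implication (iii)$\Rightarrow$(i) is trivial, and (i)$\Rightarrow$(ii) follows from Poincar\'e's recurrence theorem. If \eqref{E:finite} fails, Theorem~B gives an ergodic measure for which $\lim\frac1n\log\Phi_n\ge0$ almost everywhere. By Lemma~\ref{L:key}, the set $\Sigma$ is null for this measure, so (ii) fails.
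\end{proof}

Theorem~\ref{T:main} applies to an arbitrary finite table of $(N\times N)$-matrices $F(a,b)$, in which $a\in\{1,\dots,d\}$ is the perturbation and $b$ is the control. Indeed, $F(a,b)=A^{(a)}B^{(b)}$ for
\begin{equation}\label{E:table}
A^{(a)}=\begin{pmatrix}0&\cdots&I&\cdots&0\end{pmatrix},\qquad
B^{(b)}=\begin{pmatrix}F(1,b)\\ \vdots\\ F(d,b)\end{pmatrix},
\end{equation}
where $I$ is the $a$th block. We now show that, whatever the sensor, almost all matrices are covered.

\begin{theorem}\label{T:gen}
If the entries of all the matrices in $\setA$ and $\setB$, taken together, are algebraically independent over $\mathbb Q$, then statements {\rm(i)--(iii)} are equivalent for every $\pi$. In particular, this is so for Lebesgue almost all $\setA$ and $\setB$ of given dimensions and cardinalities.
\end{theorem}

\begin{proof}
Let $N\le M$. We verify (S) with $k=2N-1$. Fix a word with exactly $k$ ambiguous positions and a choice of $B_1,\dots,B_\ell$. It suffices to find $N^2$ linearly independent products in $\setP_{0,\ell}$. The determinant formed by $N^2$ given products is an integer polynomial in the entries of the matrices, so it suffices to do this for one specialization of the entries.

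Specialize every $B$ to $\binom I0$ and every $A$ to $(A'\ 0)$, so that $AB=A'$. Take $A'=I$ if $\pi(A)$ is not ambiguous. Among the preimages of each ambiguous letter, let one have $A'=S$, the cyclic permutation matrix, and another $A'=e_1e_1^{\mathsf T}$. Then $\setP_{0,\ell}$ contains the matrices $S^i(e_1e_1^{\mathsf T})^{k-i-j}S^j$, $0\le i,j<N$, and these are all the $N^2$ matrix units.

If $N>M$, the same argument verifies (S) for the table of $(M\times M)$-matrices $BA$. Every $B\in\setB$ has a right inverse, so convergence to zero of \eqref{E:prod} implies that of $B_{n+1}A_n\cdots B_2A_1$. Thus (ii) passes to the new table. Statement (iii) passes back on multiplying by $A_{n+1}$ on the left and by an arbitrary $B_1$ on the right. The implications (iii)$\Rightarrow$(i)$\Rightarrow$(ii) always hold.
\end{proof}

\section{The Case of Nonnegative Matrices}\label{S:pos}

Throughout this section (P) holds and $\nu$ is an ergodic measure. Inequalities between vectors or matrices are entrywise, and $\one=(1,\dots,1)^{\mathsf T}$. We bring the products to a time-dependent block triangular form with bounded diagonal blocks. We then show that the controller can make these blocks uniformly small, and finally restore the off-diagonal blocks.

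A \emph{ranking} is a map $r\colon\{1,\dots,N\}\to\{0,1,\dots,2N,\infty\}$. A \emph{plan} for a pair $(y,r)$ is a sequence of matrices $B_1,B_2,\ldots\in\setB$ and rankings $r_0=r,r_1,r_2,\dots$ such that
\begin{equation}\label{E:mono}
r_n(i)\le r_m(j)\quad\text{whenever }P_{ij}>0\text{ for some }P\in\setP_{m,n}.
\end{equation}
It is enough to require this for $n=m+1$. Let $\setQ_{m,n}$ consist of the \emph{reductions} of the matrices $P\in\setP_{m,n}$, obtained by keeping the entries $P_{ij}$ with $r_n(i)=r_m(j)<\infty$ and replacing the others by zero. By \eqref{E:mono},
\[
\setQ_{l,n}=\setQ_{m,n}\setQ_{l,m},\qquad l<m<n.
\]
A plan is \emph{bounded} if $\sup_n\|\setQ_{m,n}\|<\infty$ for each $m$. It is \emph{stable} if, in addition, $Q_n\cdots Q_{m+1}\to0$ as $n\to\infty$ for each $m$ and each choice of $Q_i\in\setQ_{i-1,i}$. The tail of a stable plan from time $n$ is a stable plan for $(\sigma^ny,r_n)$.

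The following construction adapts the ranks which Kupferman and Vardi \cite{KV} used for automata on infinite words.

\begin{lemma}\label{L:rank}
If $y\in\Sigma$, then $(y,r)$ has a stable plan for some ranking $r$ with finite values.
\end{lemma}

\begin{proof}
Let $\{B_n\}$ stabilize $y$. Draw an edge $(n-1,j)\to(n,i)$ if $P_{ij}>0$ for some $P\in\setP_{n-1,n}$, and restrict the graph to the set $V_0$ of vertices reachable from the vertices $(0,j)$, the latter included. Define $V_0\supseteq V_1\supseteq\cdots$ as follows. The set $V_{2k+1}$ consists of the starting points of infinite paths in $V_{2k}$. The set $V_{2k+2}$ consists of those $(m,j)\in V_{2k+1}$ for which
\[
\sup\{P_{ij}:\ n>m,\ (n,i)\in V_{2k+1},\ P\in\setP_{m,n}\}=\infty.
\]
By induction and nonnegativity, each of these sets contains all predecessors of its vertices.

Suppose that $V_{2k+1}\neq\varnothing$. Then $V_{2k+2}\ne V_{2k+1}$. Otherwise we could start from a vertex $(0,j)\in V_{2k+1}$ and move repeatedly to a later vertex of $V_{2k+1}$ through an entry at least $2$, obtaining a compatible sequence with unbounded products. A vertex of $V_{2k+1}\setminus V_{2k+2}$ starts an infinite path in $V_{2k+1}$, and this path avoids $V_{2k+2}$. Hence the width $w(V)=\limsup_n\#\{i:(n,i)\in V\}$ satisfies $w(V_{2k+2})\le w(V_{2k})-1$. Since $w(V_0)\le N$, we conclude that $V_{2N+1}=\varnothing$.

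Put $r_n(i)=\max\{k:(n,i)\in V_k\}$ on $V_0$, and $r_n(i)=\infty$ elsewhere. This defines a plan, and $r_0$ has finite values. Fix a vertex $(m,j)$ of finite rank $k$. If $k$ is even, then by K\"onig's lemma the paths from $(m,j)$ in $V_k$ have bounded length, so the $j$th column of every matrix in $\setQ_{m,n}$ vanishes for large $n$. If $k$ is odd, these columns are bounded because $(m,j)\notin V_{k+1}$. Thus the plan is bounded.

Finally, $(m,j)$ is reachable. Hence the $j$th column of any compatible product starting at time $m$ is dominated by a fixed multiple of a column of a compatible product starting at time $0$. It therefore tends to zero, and so does its reduction. The plan is stable.
\end{proof}

Let $W_r$ be the set of those $y$ for which $(y,r)$ has a stable plan. We do not claim that $W_r$ is measurable. Instead, we choose a measurable hull, that is, a Borel set $H_r\supseteq W_r$ such that every measurable subset of $H_r\setminus W_r$ is $\nu$-null. Call a plan \emph{admissible} if it is bounded and $\sigma^ny\in H_{r_n}$ for all $n\ge0$. Stable plans are admissible. For a nonempty compact set $K\subset\R_+^N$ put
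\[
U(y,r,K)=\inf\ \limsup_{n\to\infty}\|\setQ_{0,n}K\|,
\]
where the infimum is over admissible plans for $(y,r)$, and $\inf\varnothing=\infty$. The set $\{y:U(y,r,K)<c\}$ is the projection of a Borel subset of a product of sequence spaces. It is therefore analytic, and $U(\cdot,r,K)$ is $\nu$-measurable.

Two properties of $U$ as a function of $K$ will be used. It is monotone with respect to \emph{domination}, where $K'$ dominates $K$ if each $x\in K$ satisfies $x\le x'$ for some $x'\in K'$. It is also upper semicontinuous in the Hausdorff metric, being an infimum of Lipschitz functions. All limits of sets below are taken in this metric.

\begin{lemma}\label{L:zero}
For every ranking $r$, we have $U(y,r,\{\one\})=0$ for almost all $y\in H_r$.
\end{lemma}

\begin{proof}
Call $K$ \emph{rational} if it is a nonempty finite subset of $\mathbb Q_+^N$. The countably many functions $U(\cdot,s,K)$, with $s$ a ranking and $K$ rational, define a measurable map into a compact metrizable space. By Poincar\'e's theorem, applied to the preimages of a countable base, almost every $y$ has times $n_1<n_2<\cdots$ such that
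\begin{equation}\label{E:rec}
U(\sigma^{n_j}y,s,K)\to U(y,s,K)\quad\text{in }[0,\infty]\text{ for all }s\text{ and all rational }K.
\end{equation}
By the choice of $H_r$, it suffices to prove the assertion for $y\in W_r$ satisfying \eqref{E:rec}. Fix such a $y$ and a stable plan for $(y,r)$, and suppose that $c=U(y,r,\{\one\})>0$.

\emph{Step 1: a limiting function.} Passing to a subsequence, assume that $r_{n_j}=s$ for all $j$. Write $U_j(K)=U(\sigma^{n_j}y,s,K)$ and $u(K)=U(y,s,K)$. Since $U_j(\{0\})=0$, also $u(\{0\})=0$. So $(y,s)$ has an admissible plan, and $u(K)\le\gamma\|K\|$ for some $\gamma<\infty$.

For rational $\delta>0$, let $K^\delta$ be obtained by rounding all coordinates of the points of $K$ up to multiples of $\delta$. This rational set dominates $K$ and tends to $K$ as $\delta\to0$; zero coordinates remain zero. If $K_j\to K$, then $K^\delta+\delta\one$ dominates $K_j$ for large $j$, so \eqref{E:rec} gives $\limsup_jU_j(K_j)\le u(K^\delta+\delta\one)$. Letting $\delta\to0$, we get
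\begin{equation}\label{E:usc}
\limsup_{j\to\infty}U_j(K_j)\le u(K)\quad\text{whenever }K_j\to K.
\end{equation}
Following our stable plan until time $n_j$, and any admissible plan afterwards, gives an admissible plan. Therefore
\begin{equation}\label{E:dp}
c\le U_j(\setQ_{0,n_j}\one),\qquad U_i(K)\le U_j(\setQ_{n_i,n_j}K)\quad(i<j).
\end{equation}

\emph{Step 2: a limiting set of matrices.} The plan is bounded, so after a diagonal extraction we may assume that, for each $m\ge0$, the sets $\setQ_{m,n_j}$ converge to a compact set $\setL_m$. Put $K_*=\setL_0\one$. By \eqref{E:usc} and \eqref{E:dp}, $u(K_*)\ge c$.

Let $J$ be the set of coordinates which do not vanish identically on $K_*$, and let $E$ be the diagonal projection onto these coordinates. There is $\varepsilon>0$ such that, for all large $i$ and each $k\in J$, the set $\setQ_{0,n_i}\one$ contains a vector $x\ge\varepsilon e_k$. Also $\setL_{n_i}\setQ_{0,n_i}\one=K_*$. Hence, for such $i$ and $k$, the $k$th column of any matrix in $\setL_{n_i}$ is dominated by a point of $\varepsilon^{-1}K_*$. The sets $\setL_{n_i}E$ are thus uniformly bounded, and along a further subsequence they converge to a compact set $\setL$ whose elements satisfy $L=ELE$.

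Let $K\subset E\R_+^N$ be rational. Letting $j\to\infty$ in \eqref{E:dp} and using \eqref{E:usc}, we obtain $U_i(K)\le u(\setL_{n_i}EK)$. Letting $i\to\infty$ gives
\[
u(K)\le u(\setL K).
\]
This extends to all nonempty compact $K\subset E\R_+^N$, because $u(K)\le u(K^\delta)\le u(\setL K^\delta)$ and $u$ is upper semicontinuous. By iteration,
\[
c\le u(K_*)\le u(\setL^kK_*)\le\gamma\|\setL^k\|\,\|K_*\|,\qquad k=1,2,\dots
\]
Theorem~A now yields a sequence $\{L_k\in\setL\}$ with $L_k\cdots L_1\not\to0$.

\emph{Step 3: return to the plan.} Choose $\theta_k\in(0,1)$ with $\prod_k\theta_k\ge\frac12$. Let $O_k$ be the open set of matrices $Q$ such that $Q_{ab}>\theta_k(L_k)_{ab}$ whenever $(L_k)_{ab}>0$. It contains $L_k$, and membership of $Q$ in it depends only on $QE$. So $\setL_{n_i}$ meets $O_k$ for all large $i$, and for each such $i$ the set $\setQ_{n_i,n_j}$ meets $O_k$ for all large $j$. We can therefore choose successively $i_1<i_2<\cdots$ and $Q_k\in\setQ_{n_{i_k},n_{i_{k+1}}}\cap O_k$. Then $Q_k\ge\theta_kL_k$, whence
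\[
Q_k\cdots Q_1\ge\tfrac12L_k\cdots L_1\not\to0.
\]
This contradicts the stability of the plan.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:key} under condition {\rm(P)}]
Let $G_q$ be the set of $y$ such that, for each $r$ with $y\in H_r$, the pair $(y,r)$ has an admissible plan with $\|\setQ_{0,n}\|\le\frac12$ for all $n\ge q$. These sets are measurable for the same reason as $U$. There are finitely many rankings, and $\|Q\|=\|Q\one\|$ for $Q\ge0$. So by Lemma~\ref{L:zero} the union of the sets $G_q$ has full measure. Fix $G=G_q$ of positive measure.

Take any $y\in\Sigma$ satisfying \eqref{E:times}; such sequences form a set of positive outer measure. Follow the plan of Lemma~\ref{L:rank} until time $t_1$. At each time $t_k$, $k\ge1$, switch to a plan supplied by the definition of $G$. This is possible because admissibility ensures that $\sigma^{t_k}y\in H_{r_{t_k}}$. The resulting plan satisfies $\|\setQ_{t_{k-1},t_k}\|\le\frac12$ for $k\ge2$.

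Write an element of $\setP_{0,t_p}$ as $(Q_p+R_p)\cdots(Q_1+R_1)$, where $Q_k+R_k\in\setP_{t_{k-1},t_k}$ has reduction $Q_k$, and expand the product. Along any chain of positive entries the rank starts at a value at most $2N$, never increases, and decreases strictly at each factor $R_k$. Hence the terms with more than $2N$ factors $R_k$ vanish, and at most $(p+1)^{2N}$ terms remain. Every factor has norm at most $\varkappa^{\Delta_p}$, where $\Delta_p=\max_{k\le p}(t_k-t_{k-1})$. Thus
\[
\Phi_{t_p}(y)\le(p+1)^{2N}\varkappa^{(2N+1)\Delta_p}\,2^{2N+1-p}.
\]
Since $t_p/p$ has a finite limit, $\Delta_p=o(p)$. Therefore $\liminf_n\frac1n\log\Phi_n(y)\le-q^{-1}\nu(G)\log2<0$.
\end{proof}

\section{Path-Independent Stabilizability}\label{S:ind}

Now let $\pi$ be constant. Then $\Omega$ is a single point, and stabilizability means that one sequence $\{\bar B_n\in\setB\}$ gives
\begin{equation}\label{E:ind}
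\|A_n\bar B_n\cdots A_1\bar B_1\|\to0\quad\text{for every sequence }\{A_n\in\setA\}.
\end{equation}
The first question in \cite[Section~4]{Koz18} asks whether some, possibly different, sequence then gives uniform exponential convergence. Theorems~\ref{T:main} and~\ref{T:gen} immediately yield the following.

\begin{theorem}\label{T:ind}
Suppose that all the matrices $AB$ are nonnegative, or that the entries of the matrices in $\setA$ and $\setB$ are algebraically independent. If \eqref{E:ind} holds for some sequence $\{\bar B_n\}$, then there are $C>0$, $\lambda\in(0,1)$ and a periodic sequence $\{B_n\in\setB\}$ such that \eqref{E:exp} holds for all $\{A_n\in\setA\}$.
\end{theorem}

In general the answer is negative. So the assumption ``(S) or (P)'' in Theorem~\ref{T:main} can be neither dropped nor replaced by nonsingularity.

\begin{theorem}\label{T:counter}
{\rm(a)} There are two-element sets $\setA$, $\setB$ with $N=4$ and a sequence $\{\bar B_n\}$ such that $\|A_n\bar B_n\cdots A_1\bar B_1\|=O(2^{-n})$ for each sequence $\{A_n\}$, whereas
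\[
\min_{B_i\in\setB}\max_{A_i\in\setA}\|A_nB_n\cdots A_1B_1\|\ge2^n,\qquad n=1,2,\dots
\]

{\rm(b)} There are finite sets $\setA$, $\setB$ with $N=8$ and all the matrices $AB$ nonsingular such that \eqref{E:ind} holds for some $\{\bar B_n\}$, whereas the above minimax is at least $1$ for all $n$.
\end{theorem}

\begin{proof}
By \eqref{E:table}, it suffices to specify tables $F(a,b)$. The controls will be $b\in\{0,1\}$. A control sequence with infinitely many ones splits into \emph{blocks} $0\dots01$, whose lengths we denote by $\ell_1,\ell_2,\dots$ In $\R^4$ put $v_0=e_1$ and $v_1=e_2+e_3$.

(a) Let $\beta=17$ and, for $a\in\{0,1\}$, set
\[
D=\diag(1,\beta^2,1,\beta),\qquad \Gamma_ax=x_2e_1+x_3e_4+(x_1-x_4)v_a.
\]
Define $F(a,0)=D$ and $F(a,1)=\Gamma_aD$. A block of length $\ell$ acts as $\Gamma_aD^\ell$, where $a$ is the perturbation at its last step. With $g_\ell=\beta^{2\ell}e_1+e_4$ we have
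\[
\Gamma_aD^\ell v_0=v_a,\qquad \Gamma_aD^\ell v_1=g_\ell,\qquad \Gamma_aD^{\ell'}g_\ell=(\beta^{2\ell}-\beta^{\ell'})v_a.
\]

Take the control sequence with $\ell_j=2^j$. After the first block any state is a linear combination of $v_0$, $v_1$ and $g_{\ell_1}$. The vector $g_{\ell_1}$ is annihilated by the next block, and $v_1$ by any two consecutive blocks. The vector $v_0$ either stays fixed at all times or turns into $v_1$ at the end of some block. Thus every trajectory is eventually constant, and each sequence of products is bounded.

Next we show that every periodic control sequence admits a trajectory with $\limsup\|x(n)\|^{1/n}\ge4$. This is clear for the zero sequence. For any other, the block lengths are bounded. Start from $v_0$. Suppose that at the end of block $i$ the state is $wv_a$, with $a$ still free to be chosen, as is the case for $i=1$. Let $j>i$ be the least index with $\ell_{j+1}\ne2\ell_j$. Choose $a=0$ at the ends of blocks $i,\dots,j-2$ and $a=1$ at the end of block $j-1$. At the end of block $j+1$ the state is
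\[
w(\beta^{2\ell_j}-\beta^{\ell_{j+1}})v_a,
\]
again with $a$ free. Put $h=\max\{2\ell_j,\ell_{j+1}\}$. The modulus of the coefficient has been multiplied by at least $\beta^h-\beta^{h-1}\ge4^{2h}$. The time spent is $\ell_{i+1}+\dots+\ell_{j+1}\le2\ell_j+\ell_{j+1}\le2h$. Repeating this step gives the required trajectory.

If some control word of length $n$ made all products of norm less than $4^n$, its periodic repetition would contradict what was just proved. So the minimax is at least $4^n$. Dividing the table by $2$ proves (a).

(b) First modify the preceding table by taking
\[
D=\diag(1,2,1,2),\quad \Gamma_ax=2x_2e_1+x_3e_4+\tfrac12(x_1-x_4)v_a,\quad g_\ell=2^{\ell+1}e_1+e_4.
\]
Call the result the auxiliary system. Now
\[
\Gamma_aD^\ell v_0=\tfrac12v_a,\qquad \Gamma_aD^\ell v_1=g_\ell,\qquad \Gamma_aD^{\ell'}g_\ell=\tfrac12(2^{\ell+1}-2^{\ell'})v_a.
\]
For a nonzero periodic control, repeat the above construction with the least $j>i$ such that $\ell_{j+1}\ne\ell_j+1$. Then $j-i\le\ell_j$, and the modulus of the coefficient is multiplied by at least $2^{-(j-i-1)}2^{\ell_j-1}\ge1$. The zero control fixes $v_0$. As before, the minimax for the auxiliary system is at least $1$ for every $n$.

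Take the control sequence with $\ell_j=j$ and any perturbations. Let $\Pi_i(n)$ be the transition matrix of the auxiliary system from the end of block $i$ to time $n$. Here block $0$ ends at time $0$, and $\Pi_i(n)=0$ before the end of block $i$. We claim that, with an absolute constant $C$,
\begin{equation}\label{E:Pi}
\|\Pi_i(n)\|\le C4^i,\qquad \lim_{n\to\infty}\Pi_i(n)=0.
\end{equation}
During block $i+1$ a unit vector stays of norm $O(2^i)$ and becomes a combination of $v_0$, $v_1$, $g_{i+1}$ with coefficients $O(2^i)$. The trajectories of the last two vectors are $O(2^i)$ and vanish within two blocks. The vector $v_0$ is halved by each block, either forever or until it becomes $2^{i+1-j}v_1$ at the end of some block $j$. In the latter case it grows by a factor of at most $2^{j+2}$ and vanishes within two more blocks. This proves \eqref{E:Pi}.

On $\R^4\times\R^4$, with the four perturbations $(a,\pm)$, define the nonsingular maps
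\[
F((a,\pm),0)(x,z)=(Dx,\ z/16),\qquad F((a,\pm),1)(x,z)=(\Gamma_aDx\pm z/16,\ x).
\]
Averaging a product over all choices of signs gives a matrix whose upper left block is the corresponding auxiliary product. Hence the minimax is still at least $1$.

For the control with $\ell_j=j$, let $(x_i,z_i)$ be the state at the end of block $i$. Then
\[
x(n)=\sum_{i\ge0}\Pi_i(n)\xi_i,\qquad \xi_0=x_0,\quad \xi_i=\pm16^{-i}z_{i-1}\quad(i\ge1).
\]
For $i\ge2$ we have $z_{i-1}=D^{i-2}x_{i-2}$, so \eqref{E:Pi} gives $\|\Pi_i(n)\xi_i\|\le C2^{-i}\|x_{i-2}\|$. Thus $\|x_j\|\le C'+C\sum_{i=2}^j2^{-i}\|x_{i-2}\|$, and the sequence $\{x_j\}$ is bounded by the discrete Gronwall inequality. By \eqref{E:Pi} and dominated convergence, $x(n)\to0$. Finally, $z(n)=x(n-1)$ at the end of each block, and $\|z(n)\|$ does not increase at other times. So $z(n)\to0$ as well, which proves \eqref{E:ind}.
\end{proof}

\section{Remarks and Open Questions}\label{S:rem}

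The first two remarks concern a perfect sensor. They rule out two further natural extensions of Kozyakin's theorem.

\begin{remark}
For $\setB=\{I\}$, the sufficiency of recurrent sequences in Theorem~\ref{T:main} follows from \cite[Theorem~2.3]{Mor}, and periodic sequences are known to be insufficient \cite{BTV}. With a controller, periodic sequences are insufficient even if each of them can be annihilated in finite time.

Let $\setA=\{A^{(1)},A^{(2)},A^{(3)}\}$ and $\setB=\{I,R\}$ act on $\R^5$ by
\begin{align*}
A^{(a)}(h,c,h',c',d)&=(h,\ 4c+ah,\ h',\ 4c'+ah',\ d),\\
R(h,c,h',c',d)&=(c'-d,\ 0,\ h,\ 0,\ c).
\end{align*}
For a nonempty word $w=a_1\dots a_n$, put $A^w=A^{(a_n)}\cdots A^{(a_1)}$, and let $[w]$ be the integer with base-$4$ expansion $w$. The subspace $c=c'=0$ contains the range of $R$, and on it $RA^w$ acts by
\[
(h,h',d)\mapsto([w]h'-d,\ h,\ [w]h).
\]
The cube of this map is zero. Hence $A^wR$ is nilpotent, and every periodic sequence is annihilated by a control of the same period.

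On the other hand, $RA^{w'}RA^we_1=([w']-[w])e_1$, which is nonzero for $w\ne w'$. By Thue's theorem \cite{Lot}, there is an infinite sequence of three letters containing no nonempty factor $ww$. Since $e_1$ lies in the range of both $I$ and $R$, no product \eqref{E:prod} along this sequence vanishes. These products are integer matrices, so their norms are at least $1$. Thus, for all $n$,
\[
\max_{A_i}\min_{B_i}\rho(A_nB_n\cdots A_1B_1)=0,\qquad \max_{A_i}\min_{B_i}\|A_nB_n\cdots A_1B_1\|\ge1,
\]
where $\rho$ is the spectral radius. In particular, the Berger--Wang formula fails for the lower minimax joint spectral radius, which answers a part of the first problem in \cite[Section~6]{Koz19}.
\end{remark}

\begin{remark}
The second question in \cite[Section~4]{Koz18} is the following. If every sequence $\{A_n\}$ admits a sequence $\{B_n\}$ with bounded products \eqref{E:prod}, can the bound be taken independent of $\{A_n\}$? The answer is affirmative for nonsingular products and for nonnegative matrices without zero rows \cite{Koz20}, and for the sequences $\{A_n\}$ with a suitable fixed prefix \cite{Koz26}. In general it is negative. Take $\setA=\{A',A''\}$ and $\setB=\{I,B'\}$, where
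\[
A'=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad
A''=\begin{pmatrix}0&0\\2&0\end{pmatrix},\qquad
B'=\begin{pmatrix}1&1\\0&0\end{pmatrix}.
\]
If $A''$ occurs in $\{A_n\}$ at least twice, the choice $B_n\equiv I$ makes the products eventually zero. Otherwise the choice $B_n\equiv B'$ keeps them bounded, since $B'A'B'=B'$ and $B'A''B'=2B'$.

Now let $\{A_n\}$ be periodic, its period being $A''$ followed by $k$ copies of $A'$, and let $\{B_n\}$ be arbitrary. The trajectory of $e_1$ stays on the coordinate axes, and its norm does not decrease until it vanishes. Each $A''$ either doubles the norm or annihilates the vector, so a trajectory which never vanishes is unbounded. The vector can be annihilated only if it has stayed on the second axis since the preceding $A''$, and then its norm has reached $2^k$. In either case $\sup_n\|A_nB_n\cdots A_1B_1\|\ge2^k$, and $k$ is arbitrary.
\end{remark}

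We close with two questions which the above arguments leave open. For $N=1$, taking absolute values reduces any table to a nonnegative one, while Theorem~\ref{T:counter} starts at $N=4$.

\begin{question}
Are statements (i)--(iii) of Theorem~\ref{T:main} equivalent for all finite sets $\setA$, $\setB$ and all $\pi$ when $N=2$ or $N=3$?
\end{question}

The controller given by Theorem~\ref{T:main} looks a bounded number of steps ahead.

\begin{question}
Let (S) or (P) hold, and suppose that all $y\in\Omega$ are stabilized by a rule in which $B_n$ depends only on $y_1,\dots,y_n$. Can \eqref{E:exp} be achieved by a rule of the same kind?
\end{question}

\end{document}
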